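# LOWER BOUNDS FOR COMPUTING SIMULTANEOUS CONFIDENCE BANDS IN QUADRATIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: COMPUTING CONFIDENCE BANDS

**Abstract**

Let a quadratic in $d$ predictors be fitted by least squares, with normal errors of known variance and design points in the unit cube. We ask how far the tube method of Sun and Loader for simultaneous confidence bands over the cube can be improved as $d$ grows, in the worst case over designs. The exact critical value always lies between multiples of $\sqrt{\log d}$ and $\sqrt d$. We construct unbalanced designs for which the tube formula, with any number of terms, reports coverage near one when the true coverage is near zero. We then show that it is NP-hard to tell the two ends of the range apart. Finally, under the learning with errors assumption, every honest polynomial time band, of any shape, is for some designs, mean functions and points wider than the exact band by a factor $d^{1/2-\delta}$, for any $\delta>0$. The exponent $1/2$ is best possible.

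*AMS subject classifications.* Primary 62F25; Secondary 60G15, 62J05, 68Q17.

*Key words and phrases.* Computational Complexity; Euler Characteristic; Regression; Simultaneous Confidence Regions; Tube Formula.

## 1 Introduction

Consider responses $Y_i=f(z_i)+\epsilon_i$, $i=1,\dots,n$, where the $z_i$ lie in $\mathcal X=[0,1]^d$ and the $\epsilon_i$ are independent $N(0,1)$. The mean $f$ is a polynomial of degree at most two, with $p=\binom{d+2}2$ unknown coefficients. By a *design* we mean a list $D=(z_1,\dots,z_n)$ of points of $\mathcal X$ for which all the coefficients are estimable.

Write the least squares estimate as $\hat f(x)=\langle l(x),Y\rangle$, and put $T(x)=l(x)/\|l(x)\|$ and $\mathcal M=T(\mathcal X)$. The band

$$\hat f(x)\pm c\|l(x)\|,\qquad x\in\mathcal X,\tag{1.1}$$

fails to contain $f$ with probability

$$\alpha_D(c)=P\Big\{\sup_{x\in\mathcal X}|\langle T(x),\epsilon\rangle|>c\Big\}.\tag{1.2}$$

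Fix $\alpha\in(0,1)$, and let $c(D)$ be the least $c$ with $\alpha_D(c)\le\alpha$.

The $k$ term tube formula approximates (1.2) by

$$\hat\alpha_k(c)=\sum_{i=d+2-k}^{d+1}\beta_i\,P(\chi^2_i>c^2),\qquad 1\le k\le d+1,\tag{1.3}$$

where the $\beta_i$ are volume and curvature integrals over $\mathcal M$ and its faces. Sun and Loader (1994) give computable forms for the first three terms, and Loader (2005) describes an implementation. Quadratic regression on a cube is one of their test problems. They find close agreement with simulation for $d\le2$, and compare the sizes of the terms up to $d=4$. It is natural to ask whether more terms, or some other fast calculation, would give comparable results for every $d$ and every design.

Existing theory for the formula concerns a fixed manifold. Naiman (1986) shows that it is conservative when $d=1$. Takemura and Kuriki (2002) prove that

$$\hat\alpha_{d+1}(c)=2E\big[\mathrm{EC}\{x\in\mathcal X:\langle T(x),\epsilon\rangle\ge c\}\big],\qquad c>0,\tag{1.4}$$

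where EC is the Euler characteristic. They show that the relative error of the complete formula is exponentially small as $c\to\infty$, and Taylor, Takemura and Adler (2005) extend this to general smooth Gaussian fields. Kuriki and Spodarev (2025) study the loss of accuracy under heavy tailed errors.

On the computational side, Meka (2015) approximates the expected supremum of a Gaussian process whose index set is listed explicitly. Optimizing a quadratic over a cube is NP-hard (Murty and Kabadi, 1987), but this does not settle our question: the objective in (1.2) is random, only a quantile is wanted, and the covariance must come from a design. Computational lower bounds for inference have been obtained by Berthet and Rigollet (2013) for sparse principal components and, from cryptographic assumptions, by Hardt and Ullman (2014) for adaptively chosen queries. We know of none for confidence bands in a normal linear model.

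In Section 2 we state three lower bounds: for the tube formula, for any efficient calculation of $c(D)$, and for efficient bands not restricted to the form (1.1). All three use one family of designs, constructed in Section 3. The tube formula is treated in Section 4, and the computational results are proved in Section 5.

## 2 The Lower Bounds

We begin with what can be achieved by ignoring the design. This follows from standard inequalities. For the Gaussian inequalities of Dudley and Sudakov, and for Gaussian concentration, see Ledoux and Talagrand (1991).

**Proposition 1 (Range of critical values)** *There is a constant $C_\alpha$ such that, uniformly over designs as $d\to\infty$,*

$$(2-o(1))\sqrt{\log d}\le c(D)\le C_\alpha\sqrt d.\tag{2.1}$$

**Proof:** For each vector $e$, the function $\langle l(x),e\rangle$ is quadratic in $x$. Hence the half spaces $\{e:\langle l(x),e\rangle>0\}$, $x\in\mathcal X$, form a class of VC dimension $O(d)$ (Goldberg and Jerrum, 1995). The Gaussian measure of the symmetric difference of two of them is the angle between their normals, divided by $\pi$. By the packing bound of Haussler (1995), a $\delta$-separated subset of $\mathcal M$ has at most $(C/\delta)^{Cd}$ points. Dudley's entropy bound gives $E\sup|\langle T(x),\epsilon\rangle|=O(\sqrt d)$, and the upper bound follows.

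The lower bound is the argument of Schechtman and Schmuckenschläger (1995). The matrix $\sum_i\|l(z_i)\|^2T(z_i)T(z_i)^T$ is the hat matrix, a projection of rank $p$. The geometric Brascamp–Lieb inequality therefore gives $1-\alpha_D(c)\le(2\Phi(c)-1)^p$. □

Thus $C_\alpha\sqrt d$ is always a valid critical value, and is too large by a factor of at most $O(\sqrt{d/\log d})$.

For every design, $T$ is a smooth embedding of the cube, and the entries of $l(x)$ sum to one. The regularity assumptions of Sun and Loader therefore hold in our first theorem.

**Theorem 1 (Tube formula)** *There is a constant $a>0$ such that, for every large $d$, some design satisfies*

$$|\hat\alpha_k(c)|\le1/d\quad\text{for all }c\ge5\sqrt{\log d}\text{ and all }1\le k\le d+1,\tag{2.2}$$

*while*

$$1-\alpha_D(c)\le e^{-ad}\quad\text{for all }c\le0.3\sqrt d.\tag{2.3}$$

So for large $d$, any root of $\hat\alpha_k(c)=\alpha$ gives a band with exponentially small coverage, even when every term is used. We do not bound the sample size in Theorem 1.

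For the computational results the sample size matters. Call a design *small* if $n\le d^{C_1}$ and its coordinates are rational with denominators at most $d^{C_1}$. Here $C_1$ is a sufficiently large absolute constant.

**Theorem 2 (Critical values)** *It is NP-hard to distinguish small designs with $c(D)\le5\sqrt{\log d}$ from small designs with $c(D)\ge0.2\sqrt d$, for large $d$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm returns, with probability at least $2/3$ for every small design of large dimension, a number $\hat c$ with*

$$c(D)\le\hat c\le\tfrac1{26}\sqrt{d/\log d}\;c(D).\tag{2.4}$$

*Under the exponential time hypothesis, no deterministic algorithm achieves (2.4) in time $2^{o(d)}$.*

By Proposition 1, the factor in (2.4) is sharp up to a constant.

A band need not have the form (1.1). Its multiplier may vary with $x$ and with the data, and its center may be nonlinear. Define a *band procedure* to be a randomized algorithm which receives a small design, the data $Y$ and a point $x$, and returns an interval $I(x)$. The same random bits are used for every $x$. The procedure is *efficient* if it runs in time polynomial in $d$ and $\log(2+\|Y\|)$, reading digits of $Y$ as required. It is *honest* if, for every small design and every quadratic $f$,

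$$P_f\{f(x)\in I(x)\ \ \forall\,x\in\{0,1\}^d\}\ge1-\alpha.$$

Only coverage at the vertices is required.

We use the matrix form of the *learning with errors* (LWE) assumption of Regev (2009). Let $N$, $m$ and $q$ be polynomially bounded, efficiently computable functions of an integer $\lambda$, with $q$ a power of two. Let $A_1$ and $A_2$ be independent uniform matrices modulo $q$, of sizes $N\times\lambda$ and $\lambda\times m$. Let $W$ have independent $N(0,\lambda)$ entries, rounded to integers. The assumption is that, for every randomized polynomial time test, the acceptance probabilities for

$$A=A_1A_2+W\pmod q\tag{2.5}$$

and for a uniform matrix $A$ differ by $o(1)$ as $\lambda\to\infty$. This follows from the worst case quantum hardness of approximating standard lattice problems within polynomial factors (Peikert, Regev and Stephens-Davidowitz, 2017).

**Theorem 3 (Arbitrary bands)** *Assume LWE. There is an absolute constant $a>0$ with the following property. For every honest efficient band procedure and every $\delta>0$, there are infinitely many $d$ for which some small design $D$, quadratic $f$ and vertex $x$ satisfy*

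$$c(D)\le d^\delta\qquad\text{and}\qquad P_f\big\{|I(x)|\ge a\sqrt d\,\|l(x)\|\big\}\ge1-\alpha-\delta.\tag{2.6}$$

On these designs the exact band has width at most $2d^\delta\|l(x)\|$ everywhere. At the point in (2.6), the efficient procedure does no better, up to a constant, than the band of Proposition 1.

Degree two is the first at which Theorem 2 can hold. For a first order model, the cone generated by $\mathcal M$ is polyhedral with $2d$ facets. The supremum in (1.2) is then found by convex programming, and $\alpha_D(c)$ can be simulated efficiently; see Liu, Jamshidian, Zhang and Donnelly (2005). We also stress that our designs are heavily unbalanced. The theorems make no claim about the regular grids used by Sun and Loader.

## 3 Construction of Designs

Suppose a design has exactly $p$ distinct points $v_0,\dots,v_{p-1}$, and $v_k$ is used $n_k$ times. Let $\phi_k$ be the Lagrange polynomials, that is, the quadratics with $\phi_k(v_j)=1\{j=k\}$. Then $\hat f=\sum_k\phi_k\bar Y_k$, where $\bar Y_k$ is the mean response at $v_k$. After an isometry,

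$$l(x)=\big(\phi_0(x)/\sqrt{n_0},\dots,\phi_{p-1}(x)/\sqrt{n_{p-1}}\big)\in\mathbb R^p.\tag{3.1}$$

From now on $\epsilon=(\epsilon_0,\dots,\epsilon_{p-1})$ is standard normal in $\mathbb R^p$. We write $e_0=(1,0,\dots,0)$ and $\mathrm{dir}(v)=v/\|v\|$.

**Example:** Let $d=1$, with $(v_0,v_1,v_2)=(\frac12,0,1)$, $n_0=1$ and $n_1=n_2$ large. Then $T(x)$ is close to $e_0$, except near the zeros of $\phi_0(x)=4x(1-x)$. The manifold is close to a union of arcs leaving $e_0$, one for each zero.

In higher dimensions we shall make $\phi_0$ vanish at the solutions of a given system of equations, without knowing those solutions.

The input is an integer linear system $M\xi=b$ in unknowns $\xi\in\{0,1\}^r$, where $r\ge3$, together with integers $1\le m\le r$ and $d\ge3r+6$. The *output* of a solution is $y=(\xi_1,\dots,\xi_m)$, and $\mathcal Y$ is the set of all outputs. Let the integer $S\ge d$ bound the number of equations and the absolute values of the entries of $M$ and $b$. We write $O^*(\delta)$ for a quantity bounded by $S^C\delta$, with $C$ absolute.

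**Two quadratics.** Split the coordinates as $x=(\zeta,\xi,\xi',\omega,t,\nu)$, in blocks of lengths $1$, $r$, $r$, $3$, $r+2$ and $d-3r-6$. Let $J$ index the block $t$, and let $I$ index all the other coordinates. Write $|t|$ for the sum of the entries of $t$. At vertices of the cube define

$$\begin{aligned}
u&=\sum_{i\in I}x_i-\sum_{j\in J}x_j,\qquad g=u(u-1)/2,\\
R&=(1-\zeta)^2+\|\xi+\xi'-\mathbf 1\|^2+\|\nu\|^2+\|M\xi-b\|^2,\\
h&=R+R_0\,(|t|-3)(r+2-|t|),
\end{aligned}$$

where $R_0=O^*(1)$ is an integer exceeding $R$ at every vertex. Extend $g$ and $h$ to $\mathcal X$ by replacing each $x_i^2$ by $x_i$. They become quadratics which are affine in each coordinate separately, with integer coefficients of size $O^*(1)$. The inequality $g\ge0$ is one of the cut inequalities of Padberg (1989).

**Lemma 1** *The function $g$ is nonnegative on $\mathcal X$, and its zero set $\Gamma$ is a union of edges of the cube. Every $x\in\mathcal X$ is within $O^*(\sqrt{g(x)})$ of $\Gamma$. At every $w\in\Gamma$ there is a coordinate with $w_i\in\{0,1\}$ along which $g$ increases into the cube with slope at least $1/2$.*

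**Proof:** At vertices, $g$ is a nonnegative integer, and it vanishes exactly when $u\in\{0,1\}$. In general $g(x)=Eg(X)$, where $X$ has independent Bernoulli$(x_i)$ coordinates. So $g\ge0$.

Let $\delta$ be the second largest of the numbers $\min(x_i,1-x_i)$. Condition on all coordinates of $X$ except the two for which these numbers are largest. Then $u(X)$ takes three values, each with probability at least $\delta^2$, and so $g(x)\ge\delta^2$. In particular, every zero lies on an edge.

Rounding all coordinates but one gives a point $x'$ on an edge, with $\|x-x'\|$ and $g(x')$ both $O^*(\sqrt{g(x)})$. On that edge $g$ is affine, with nonnegative integer values at the ends. If $g(x')<1$, then $x'$ is within $g(x')$ of $\Gamma$. Otherwise the distance bound is trivial.

At a vertex, $|J|+u$ of the coordinate flips lower $u$ by one, and the other $|I|-u$ raise it by one. Hence each vertex in $\Gamma$ has a neighbor with $g=0$ and a neighbor with $g=1$. The first fact shows that $\Gamma$ is a union of edges. For $w$ on such an edge, take the direction leading from the nearer endpoint to a neighbor with $g=1$. The inward slope is $1$ at that endpoint, nonnegative at the other, and affine in between. □

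Let $\Gamma_0$ be the union of those edges of $\Gamma$ which have an endpoint with $|t|\le3$. Such an endpoint has at most seven nonzero coordinates, so $\Gamma_0$ has at most $d^8$ edges. Let $\Gamma_1$ be the union of the remaining edges of $\Gamma$.

At the vertices of $\Gamma_1$, $h$ is a nonnegative integer. It vanishes exactly when $t=\mathbf 1$ and $R=0$, and then $u=|\omega|-1$. The six vertices of $[0,1]^3$ with $|\omega|\in\{1,2\}$ form a hexagon. Therefore the zero set of $h$ on $\Gamma_1$ consists of disjoint hexagons $H_\xi$, one for each solution $\xi$. Any point of $\Gamma_1$ with $h<1$ is within distance $h$ of a hexagon.

**The base points.** Write $[i,j,\dots]$ for the vertex whose listed coordinates are $1$ and whose others are $0$. Let $i_1,i_2$ index two coordinates of $\omega$, and fix $j_1\in J$. Put $v_0=[j_1]$. With $i\ne i'$ ranging over $I$ and $j\ne j'$ over $J$, let $v_1,\dots,v_{p-1}$ be:

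- the vertices $[\,]$, $[i]$, $[i,j]$ and $[i,i',j_1]$;
- the vertices $[i_1,i_2,j]$ with $j\ne j_1$, and $[i_1,i_2,j,j']$;
- the midpoints of the edges from $[\,]$ to $[i]$, and from $[i_1]$ to $[i_1,j]$.

These $p$ points determine a quadratic. Indeed, suppose a quadratic vanishes at all of them. The midpoints eliminate the squares, and $[\,]$ and $[i]$ eliminate the constant and the terms $x_i$. Let $b_j$ be the coefficient of $x_j$. The point $[i,j]$ shows that $x_ix_j$ has coefficient $-b_j$, and each listed point $[i,i',j]$ shows that $x_ix_{i'}$ has coefficient $b_j$. Since $v_0$ gives $b_{j_1}=0$, all these coefficients vanish. The points $[i_1,i_2,j,j']$ eliminate the rest.

The same elimination shows that the Lagrange polynomials $\phi_k$ of the base points have bounded coefficients. Every $v_k$ with $k\ge1$ lies in $\Gamma$, and $g(v_0)=1$, so $\phi_0=g$. For $\{i,i'\}\ne\{i_1,i_2\}$, the Lagrange polynomial of $[i,i',j_1]$ is $x_ix_{i'}$. We may therefore number the points so that

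$$(\phi_1,\dots,\phi_{2m})=(\zeta\xi_1,\dots,\zeta\xi_m,\ \zeta\xi'_1,\dots,\zeta\xi'_m).$$

Also $h(v_k)<0$ for all $k$, since $h$ is negative at vertices with $|t|\le2$.

**The design.** Let $\tau$ and $\eta$ be reciprocals of integers with

$$\tau\le S^{-C_0},\qquad\eta\le\tau^6,\tag{3.2}$$

where the integer $C_0$ is a large absolute constant. For $k\ge1$, move $v_k$ inward along the coordinate given by Lemma 1. Along this line $g+\eta h$ is affine, starts at $\eta h(v_k)<0$, and has slope at least $1/4$. It therefore vanishes at a rational point $\tilde v_k\in\mathcal X$ within $O^*(\eta)$ of $v_k$.

Put $\tau_k=\tau$ for $1\le k\le2m$, and $\tau_k=\tau^2$ for $k>2m$. The design $D$ uses $v_0$ once, and uses $\tilde v_k$ exactly $(\eta\tau_k)^{-2}$ times. With equality in (3.2), its size and denominators are polynomial in $S$, and it can be written down in time polynomial in $S$.

To describe its manifold, define

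$$U(x)=(0,\tau_1\phi_1(x),\dots,\tau_{p-1}\phi_{p-1}(x)),\qquad L(x)=h(x)e_0+U(x),$$

and let $V(y)=m^{-1/2}(0,y,\mathbf 1-y,0,\dots,0)$, a unit vector. Since $\sum_k\phi_k=1$,

$$\|U(x)\|\ge\tau^2/(2\sqrt p)\quad\text{whenever }g(x)\le1/2.\tag{3.3}$$

If $\xi$ is a solution with output $y$, then

$$U(x)=\tau\big\{\sqrt m\,V(y)+O^*(\tau+\mathrm{dist}(x,H_\xi))\big\}.\tag{3.4}$$

**Proposition 2 (Shape of the manifold)** *Under (3.2), all coefficients are estimable from $D$, and:*

*(a) uniformly in $x\in\mathcal X$, $\ T(x)=\mathrm{dir}\{L(x)+\eta^{-1}g(x)e_0\}+O^*(\eta/\tau^2)$;*

*(b) if $x\in H_\xi$ and $\xi$ has output $y$, then $\|T(x)-V(y)\|\le1/p$;*

*(c) $\mathcal M$ lies within distance $1/p$ of a union of at most $d^8+|\mathcal Y|$ linear subspaces, each of dimension at most four.*

**Proof:** The matrix of values of the $\phi_k$ at the moved points is the identity plus $O^*(\eta)$. Hence the new Lagrange polynomials exist and satisfy $\tilde\phi_k=\phi_k+O^*(\eta)$ on $\mathcal X$. By construction, the first of them is exactly

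$$\tilde\phi_0=\frac{g+\eta h}{1+\eta h(v_0)}.$$

Let $\Lambda=L+\eta^{-1}ge_0$, whose first coordinate is $\Lambda_0=h+g/\eta$. By (3.1),

$$\|\eta^{-1}l-\Lambda\|=O^*(\eta)(1+\|\Lambda\|).$$

We have $\|\Lambda\|\ge\tau^2/(2\sqrt p)$, by (3.3) if $g\le1/2$ and because $\Lambda_0\ge1$ otherwise. This proves (a). On a hexagon $g=h=0$, so (b) follows from (a) and (3.4).

For (c), take for each edge of $\Gamma_0$ the span of $e_0$ and the values of $U$ on that edge. Since $U$ is quadratic, this span has dimension at most four. Take also the span of $e_0$ and $V(y)$ for each $y\in\mathcal Y$.

If $\Lambda_0(x)\ge\sqrt\tau$, then $T(x)=e_0+O^*(\sqrt\tau)$. Otherwise $g(x)=O^*(\eta)$ and $h(x)<\sqrt\tau$, and Lemma 1 provides $w\in\Gamma$ within $O^*(\sqrt\eta)$ of $x$. If $w\in\Gamma_0$, then (3.3) shows that $T(x)$ is within $O^*(\sqrt\eta/\tau^2)$ of the subspace of that edge. If $w\in\Gamma_1$, then $0\le h(w)=O^*(\sqrt\tau)$, so $x$ is within $O^*(\sqrt\tau)$ of a hexagon. By (3.4), $T(x)$ is then within $O^*(\sqrt\tau)$ of the span of $e_0$ and the corresponding $V(y)$. All these errors are below $1/p$ when $C_0$ is large. □

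**Corollary 1** *For $d$ large, depending only on $\alpha$,*

$$c(D)^2\le25\log d+3\log\max(1,|\mathcal Y|).\tag{3.5}$$

*If $\mathcal Y=\{0,1\}^m$, then for all $s>0$,*

$$1-\alpha_D\big(\sqrt{m/\pi}-1-s\big)\le e^{-s^2/2}+e^{-p}.\tag{3.6}$$

**Proof:** We have $P(\|\epsilon\|>p)\le e^{-p}$. By part (c),

$$\alpha_D(c+1)\le(d^8+|\mathcal Y|)(1+c^2/2)e^{-c^2/2}+e^{-p}.$$

Taking $c^2=2.2\log(d^8+|\mathcal Y|)$ gives (3.5). For (3.6), use part (b) and apply Gaussian concentration to

$$\max_y\langle V(y),\epsilon\rangle=m^{-1/2}\sum_{i=1}^m\max(\epsilon_i,\epsilon_{m+i}),$$

which has mean $\sqrt{m/\pi}$. □

## 4 Failure of the Tube Formula

Each hexagon produces a thin hollow cylinder in $\mathcal M$, running from $e_0$ to $V(y)$. These cylinders govern the coverage. But a spherical cap avoiding $e_0$ meets such a cylinder, if at all, in a ring, whose Euler characteristic is zero. Hence (1.4) does not detect them.

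To make this precise we need three standard consequences of Hardt's theorem (Bochnak, Coste and Roy, 1998, Section 9.3). That theorem says that a continuous semialgebraic map is a product over each piece of some finite semialgebraic partition of its range. Part (a) below is a simple form of the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007).

**Lemma 2**

*(a) Let $F$ and $G$ belong to a fixed semialgebraic family of continuous functions on a compact set. There is a constant $K$, depending only on the family, such that $|\mathrm{EC}\{F\ge c\}|\le K$ and*

$$\int|\mathrm{EC}\{F\ge c\}-\mathrm{EC}\{G\ge c\}|\,dc\le K\sup|F-G|.$$

*(b) A continuous semialgebraic surjection of compact sets, whose fibers are intervals or points, preserves EC.*

*(c) Suppose $B_\eta$ increases with $\eta$, and $\{(w,\eta):w\in B_\eta,\ 0\le\eta\le1\}$ is compact and semialgebraic. Then $\mathrm{EC}(B_\eta)=\mathrm{EC}(B_0)$ for all small $\eta$.*

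**Proof:** (a) Hardt's theorem gives finitely many topological types of excursion sets. It also bounds the number of exceptional levels of each function, between which inclusions of excursion sets are homotopy equivalences. Put $\delta=\sup|F-G|$, and suppose $c$ is more than $2\delta$ from all exceptional levels of $F$ and $G$. In the chain

$$\{F\ge c+\delta\}\subset\{G\ge c\}\subset\{F\ge c-\delta\}\subset\{G\ge c-2\delta\},$$

both composites of two consecutive inclusions are homotopy equivalences. So the middle inclusion is an isomorphism in homology, and the integrand vanishes at $c$.

(b) Use Hardt's theorem, with the additivity and multiplicativity of the Euler characteristic with compact supports.

(c) Let $\hat B_\eta$ be the part of the total set with second coordinate at most $\eta$. By (b), $\mathrm{EC}(\hat B_\eta)=\mathrm{EC}(B_\eta)$. For small positive $\eta$, the inclusions among the $\hat B_\eta$ are homotopy equivalences. By continuity of Čech cohomology, these sets have the cohomology of their intersection $B_0\times\{0\}$. □

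**Proof of Theorem 1:** Use the system with no equations, and $m=r=\lfloor d/3\rfloor-2$. Then $\mathcal Y=\{0,1\}^m$. Since $(3\pi)^{-1/2}>0.32$, the bound (3.6) gives (2.3) for all $\tau,\eta$ satisfying (3.2). To obtain (2.2), we fix $d$, let $\eta\to0$, and then let $\tau\to0$.

*Step 1: Reduction to the graph $\Gamma$.* Let $o$ be the center of the cube, and let $w(x)$ be the radial projection of $x\ne o$ onto $\partial\mathcal X$. At $w\in\Gamma$, each term of $\sum_i\partial_ig(w)(\frac12-w_i)$ is nonnegative, because $w$ minimizes $g$. By Lemma 1, one term is positive. Hence there is $\gamma\in(0,\frac12)$ such that

$$\langle\nabla g(x),x-o\rangle<0\quad\text{whenever }g(x)\le\gamma.$$

On each ray from $o$, the set $\{g<\gamma\}$ is therefore empty or a final segment, on which $g$ decreases. Put $\tilde g=g/(1-g/\gamma)$ where $g<\gamma$, and $\tilde g=\infty$ elsewhere. Define

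$$\tilde T(x)=\mathrm{dir}\{L(w(x))+\eta^{-1}\tilde g(x)e_0\},$$

interpreted as $e_0$ where $\tilde g=\infty$. By (3.3), $\tilde T$ is well defined and continuous.

As $\eta\to0$, $\sup\|T-\tilde T\|\to0$. Indeed, where $g\ge\eta^{2/3}$, both maps tend uniformly to $e_0$. Elsewhere $w(x)-x\to0$ uniformly and $(\tilde g-g)/\eta=O(\eta^{1/3})$, so Proposition 2(a) and (3.3) apply.

Along each ray, $\tilde T$ starts at $e_0$ and moves monotonically through a great circle arc of length less than $\pi$. For $c>0$, the set $\tilde A=\{x:\langle\tilde T(x),\epsilon\rangle\ge c\}$ therefore meets each ray in an interval, or not at all. If $\epsilon_0\ge c$, then $\tilde A$ is star shaped and $\mathrm{EC}(\tilde A)=1$.

Suppose $\epsilon_0<c$. By Lemma 2(b), $\mathrm{EC}(\tilde A)=\mathrm{EC}(B_\eta)$, where

$$B_\eta=\big\{w\in\partial\mathcal X:\ \tilde g(w)\le\eta v\ \text{ and }\ \langle\mathrm{dir}(L(w)+ve_0),\epsilon\rangle\ge c\ \text{ for some }v\ge0\big\}.$$

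The possible values of $v$ are bounded, since $\epsilon_0<c$. So Lemma 2(c) applies, and $\mathrm{EC}(\tilde A)=\mathrm{EC}(B_0)$ for small $\eta$. Here

$$B_0=\{w\in\Gamma:F(w)\ge c\},\qquad F(w)=\max_{0\le v\le\infty}\langle\mathrm{dir}(L(w)+ve_0),\epsilon\rangle.\tag{4.1}$$

*Step 2: The edges of $\Gamma_0$.* On a single edge, $B_0$ is the projection of a set defined by a fixed number of polynomial inequalities, of degree at most four in two variables. Its number of components is thus bounded by an absolute constant. It is empty unless the projection of $\epsilon$ on the subspace assigned to that edge in Proposition 2(c) has length at least $c$. Adding the edges of $\Gamma_0$ one at a time, we obtain

$$P(\epsilon_0\ge c)+E\big|\mathrm{EC}(B_0)-\mathrm{EC}(B_0\cap\Gamma_1)\big|\le\rho(c):=Cd^8P(\chi_4^2>c^2),\tag{4.2}$$

with $C$ absolute.

*Step 3: The edges of $\Gamma_1$.* Each component of $\{w\in\Gamma_1:h(w)<\frac12\}$ is a hexagon $H_\xi$ with segments attached at its vertices. Along each segment $h$ increases away from the hexagon. On this component, define $G$ as $F$ is defined in (4.1), but with $L(w)$ replaced by

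$$\tilde L(w)=\frac{h(w)}{1-2h(w)}\,e_0+\tau\sqrt m\,V(y),$$

where $y$ is the output of $\xi$. On the rest of $\Gamma_1$ put $G=\epsilon_0$. Then $G$ is continuous, and on each component it is a nonincreasing function of $h$. So for $c>\epsilon_0$, every component of $\{G\ge c\}$ is a hexagon with segments attached, and

$$\mathrm{EC}\{G\ge c\}=0.\tag{4.3}$$

As $\tau\to0$, $\sup_{\Gamma_1}|F-G|\to0$. Where $h\ge\tau^{2/3}$, both functions tend uniformly to $\epsilon_0$. Elsewhere (3.4) gives $\|L-\tilde L\|=o(\tau)$, while $\|\tilde L+ve_0\|\ge\tau$.

*Step 4: The coefficients.* For fixed $d$, all the functions above belong to fixed semialgebraic families. Their excursion sets have bounded Euler characteristic and are empty for $c>\|\epsilon\|$. Apply Lemma 2(a) to the approximations in Steps 1 and 3, and use dominated convergence. By (1.4), (4.2) and (4.3), there is a sequence of pairs $(\tau,\eta)$ satisfying (3.2) along which

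$$\int_0^\infty\big(|\hat\alpha_{d+1}(c)|-2\rho(c)\big)_+\,dc\to0.$$

The functions $\hat\alpha_{d+1}$ are uniformly bounded, and the $\chi^2$ tails are linearly independent. So the coefficients converge along a subsequence, to limits $\beta_i^\infty$ with

$$\Big|\sum_{i=1}^{d+1}\beta_i^\infty P(\chi_i^2>c^2)\Big|\le2\rho(c)\quad\text{for all }c>0.$$

Letting $c\to\infty$ shows that $\beta_i^\infty=0$ for $i\ge5$. Equivalence of norms on the span of the remaining four tails gives $|\beta_i^\infty|\le C'd^8$ for $i\le4$, with $C'$ absolute. Hence some design in the sequence has

$$\sum_{i\ge5}|\beta_i|\le\frac1{2d},\qquad\max_{i\le4}|\beta_i|\le2C'd^8.$$

For $c\ge5\sqrt{\log d}$ and $i\le4$, we have $P(\chi^2_i>c^2)=O(d^{-12})$. This proves (2.2). □

## 5 Hardness of Computation

In this section we take equality in (3.2). In both reductions $S$ is bounded by a fixed power of $d$, so the designs are small.

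**Proof of Theorem 2:** Given an instance of 3-SAT, introduce two binary slack variables $s,s'$ for each clause, and require its three literals to sum to $1+s+s'$. This gives a linear system which is solvable exactly when the instance is satisfiable. Let $m$ be its number of unknowns, which we may assume is large.

Adjoin $m$ unconstrained unknowns, and use these as the output. Apply Section 3 with $r=2m$ and $d=6m+6$. If the instance is unsatisfiable, then $\mathcal Y$ is empty, and (3.5) gives $c(D)\le5\sqrt{\log d}$. If it is satisfiable, then $\mathcal Y=\{0,1\}^m$. Since $(6\pi)^{-1/2}>0.23$, the bound (3.6) gives $c(D)\ge0.2\sqrt d$.

A number satisfying (2.4) is below $0.2\sqrt d$ in the first case only, so it decides the instance. Finally, $d$ is linear in the number of variables and clauses. The last assertion therefore follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001). □

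This reduction cannot prove Theorem 3. On its designs, one may use a multiplier of order $\sqrt d$ near the hexagons and of order $\sqrt{\log d}$ elsewhere. The proof of Proposition 2(c) shows that such a band is valid, and it is easy to check whether a given $x$ is near a hexagon.

We need systems whose solutions are easy to sample, but whose number of distinct outputs is hard to estimate. These are supplied by the lossy functions of Peikert and Waters (2008). We adapt the construction by rounding of Alwen, Krenn, Pietrzak and Wichs (2013).

**Proof of Theorem 3:** Fix an integer $K>1/(2\delta)$. Let $Q=2^\ell$ be the least power of two which is at least $\lambda^{2K+2}$, and put

$$q=Q^2,\qquad N=\lambda^K,\qquad m=N\ell.$$

Given an $N\times m$ matrix $A$ with entries in $\{0,\dots,q-1\}$, draw $\theta$ uniformly from $\{0,\dots,q-1\}^N$. For each $s\in\{0,1\}^m$ there is a unique representation

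$$As+\theta=w_0+Qw_1+Q^2w_2,\qquad w_0,w_1,w_2\in\{0,\dots,Q-1\}^N.\tag{5.1}$$

In terms of $s$ and the binary digits of the $w_i$, (5.1) is a linear system in $r=4m$ binary unknowns. Take the $m$ digits of $w_1$ as the output $y(s)$. Let $D$ be the resulting design, with $d=12m+6$. From $s$ we can efficiently compute a vertex $x(s)$ of the corresponding hexagon.

Consider the following test of $A$. Construct $D$. Draw $f$ as the least squares fit to $n$ independent standard normal variables, and generate $Y$ with mean function $f$. Draw $s$ uniformly, run the band procedure at $x(s)$, and accept if

$$|I(x(s))|\ge a_0\sqrt m\,\|l(x(s))\|.\tag{5.2}$$

Here $a_0$ is a small rational constant, chosen below. The test runs in polynomial time. It needs only polynomially many digits of $Y$, and these can be generated with exponentially small probability of error, because each $Y_i$ has a bounded density.

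*Uniform matrices.* Let $\mathcal N$ be the set of $s$ for which (5.2) fails. It is determined by $A$, $\theta$, $Y$ and the procedure's random bits. Given these, the process $f(x)/\|l(x)\|$ is distributed as a known function plus $2^{-1/2}\langle T(x),\epsilon\rangle$.

Suppose $|y(\mathcal N)|>2^{m/2}$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. We can therefore choose at least $2^{0.03m}$ elements of $\mathcal N$ whose outputs differ pairwise in at least $m/10$ places. By Proposition 2(b), the corresponding vectors $T(x(s))$ are at least $0.4$ apart. Sudakov's inequality gives

$$E\max\langle T(x(s)),\epsilon\rangle\ge a_1\sqrt m,$$

where the maximum is over the chosen elements and $a_1>0$ is absolute. Take $a_0\le a_1/2$. By the inequality of Anderson (1955), a box has greatest probability under a centered Gaussian law when it is centered. So the conditional probability that the band covers $f$ is at most

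$$P\{\max|\langle T(x(s)),\epsilon\rangle|\le a_0\sqrt m\}\le e^{-a_1^2m/8}.$$

Honesty now implies

$$P\{|y(\mathcal N)|\le2^{m/2}\}\ge1-\alpha-o(1).\tag{5.3}$$

Let $\pi_y$ be the fraction of inputs $s$ with output $y$. If $s\ne s'$, then $s-s'$ has an entry $\pm1$, so $As+\theta$ and $As'+\theta$ are independent and uniform modulo $q$. Thus $E\sum_y\pi_y^2\le2^{1-m}$. On the event in (5.3), the Cauchy–Schwarz inequality bounds the fraction of inputs lying in $\mathcal N$ by $(2^{m/2}\sum_y\pi_y^2)^{1/2}$. The expectation of this bound tends to zero. Hence the test accepts a uniform matrix with probability at least $1-\alpha-o(1)$.

*Matrices of the form (2.5).* With probability $1-o(1)$, all entries of $W$ are at most $\lambda$ in absolute value. Then $As+\theta$ differs modulo $q$ from $A_1v+\theta$ by at most $m\lambda$ in each coordinate, where $v=A_2s\bmod q$. There are only $2^{2\lambda\ell}$ possible vectors $v$.

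Call a coordinate *marginal* for $v$ if the corresponding entry of $A_1v+\theta$ has residue modulo $Q$ outside $[m\lambda,Q-m\lambda)$. Given $v$, a coordinate of $w_1$ has one possible value if it is not marginal, and at most two if it is.

Since $\theta$ is uniform, the coordinates are marginal for a fixed $v$ independently, each with probability $2m\lambda/Q$. This is at most $1/N$ for large $\lambda$. So the probability of $j$ or more marginal coordinates is at most $1/j!\le2^{1-j}$. Take $j=2\lambda\ell+\lambda$ and sum over $v$. With probability $1-o(1)$,

$$\log_2|\mathcal Y|\le4\lambda\ell+\lambda.$$

By (3.5), we then have $c(D)=O(\sqrt{\lambda\log\lambda})\le d^\delta$ for large $\lambda$.

By the LWE assumption, the test also accepts these matrices with probability at least $1-\alpha-o(1)$. Hence (5.2) and $c(D)\le d^\delta$ hold together with probability at least $1-\alpha-o(1)$. For every large $\lambda$, some fixed choice of $D$, $f$ and $s$ therefore satisfies (2.6), with $a=a_0/4$. □
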